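# A Dimension-Free Spectral Law for Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The perturbations that fool an adversarially trained image classifier have much lower frequencies than those that fool a normally trained one. We explain this for the population adversarial training problem, with no assumption on the architecture or the labeling. Suppose the images are Gaussian, or strongly log-concave, with spectrum $\lambda_k$. For every threat norm, every radius and any number of classes, a model that is optimal for the logistic margin loss has a worst-case perturbation $\delta$ satisfying

$$\sum_k \frac{|\tilde\delta[k]|^2}{\lambda_k}\le \text{robust margin}+2\log\frac4\beta$$

with probability at least $1-\beta$. For $1/|k|^2$ images, a worst-case $\ell_2$ attack that needs its whole budget therefore has only an $O(k_c^{-2})$ share of its energy above frequency $k_c$, at every resolution. For softmax training with a quadratic attack penalty and $m$ classes, the same sum has mean at most $2\log m$. Finally, any classifier that resists the perturbations for which the sum is small can be repaired to resist all perturbations, with no loss of radius.

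## 1 Introduction

Small perturbations can change the prediction of a neural network, and the standard defense is adversarial training (Madry et al., 2018). This defense also changes what the perturbations look like. They start to resemble images (Tsipras et al., 2019), and their energy moves to low frequencies (Yin et al., 2019).

Our starting point is *A Frequency Domain Analysis of Gradient-Based Adversarial Examples* (Anonymous). That paper studies normally trained two-layer networks on power-law inputs, and argues that their perturbations are less concentrated at low frequencies than the images are. It leaves two questions open. Why is the low-frequency ratio much higher after adversarial training? And what can be said about $\ell_\infty$ attacks?

Existing theory gives partial answers. For two Gaussian classes the robust optimum is linear and can be computed (Bhagoji et al., 2019; Dan et al., 2020; see also Ilyas et al., 2019). Srinivas et al. (2023) relate aligned gradients to off-manifold robustness, but their evidence that nonlinear robust models have this property is empirical. Lunk et al. (2026) explain sparse gradients for a total variation surrogate of adversarial training. Rabinovich & Weiss (2026) show that normal training leaves networks sensitive to directions in which images do not vary.

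A second line of work treats adversarial training as a transport problem (Bhagoji et al., 2019; Pydi & Jog, 2020; Frank & Niles-Weed, 2023; García Trillos et al., 2023; Abdollahpoorrostam et al., 2026). It establishes existence, duality and monotonicity of optimal attacks, but does not bound their spectrum. Concentration of measure produces perturbations that are small in the metric of the data (Dohmatob, 2019). These need not be worst-case, or even lie in the threat set.

We prove the following.

- For every threat norm, optimal models have a worst-case perturbation whose spectrum, divided by that of the images, obeys a dimension-free bound (Theorem 1).
- For $\ell_2$ attacks this forces concentration at low frequencies, at a sharp rate. For $\ell_\infty$ attacks it bounds the number of sign changes of the gradient between adjacent pixels (Theorem 2).
- Such perturbations are nearly the strongest against every nearly optimal model, and robustness to them can be upgraded to full robustness (Theorem 3).
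- For penalized softmax training, the same quantity is bounded by the label information that the attack destroys (Theorem 4).

To our knowledge these are the first such bounds for arbitrary labelings and unrestricted models. The proofs combine the duality above with displacement convexity (McCann, 1997), as used in transport proofs of Talagrand's inequality (Talagrand, 1996; Cordero-Erausquin, 2002). Displacement convexity is known to hold for non-quadratic costs (Ambrosio et al., 2008). We use this to let the threat norm choose the transport while the image spectrum measures it.

Section 2 gives the setting, Section 3 the results and Section 4 a solvable example. Proofs are in the Appendix.

## 2 Background

### 2.1 Preliminaries

**Notations** Images are vectors in $\mathbb R^d$ indexed by a periodic $N\times N$ grid, and $\|\cdot\|$ is the $\ell_2$ norm. A sample $(x,y)$ has law $\mathcal D$ on $\Omega=\mathbb R^d\times\{1,\dots,m\}$, where $m\ge2$. Each label has positive probability, and $x$ has a density $p$. The conditional law of $y$ given $x$ is otherwise arbitrary.

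**Discrete Fourier Transform** We write $\tilde u[k]$ for the unitary DFT of $u$. Given a cut-off $k_c$, let $u_h$ be the projection of $u$ onto the frequencies $|k|>k_c$. The high-frequency ratio is $\tau_h(u)=\|u_h\|^2/\|u\|^2$, and the low-frequency ratio is $1-\tau_h(u)$.

**Setup** A *model* is a Borel map $f:\mathbb R^d\to(-\infty,\infty]^m$ with at most one infinite logit at each point. The *threat set* $K\subset\mathbb R^d$ is nonempty, compact, convex and symmetric. The margin and robust margin are

$$\mu_f(z,y)=f_y(z)-\max_{j\ne y}f_j(z),\qquad s_f(x,y)=\inf_{u\in K}\mu_f(x+u,y).$$

A perturbation attaining the infimum is *worst-case*. An *attack* is a random vector $\delta\in K$ jointly distributed with $(x,y)$.

**Adversarial training** With $\phi(t)=\log(1+e^{-t})$, let

$$L_K(f)=\mathbb E\sup_{u\in K}\phi(\mu_f(x+u,y))=\mathbb E\,\phi(s_f),\qquad L^*=\inf_f L_K(f).$$

A minimizer is called *optimal*. For two classes this is the usual adversarial cross-entropy.

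### 2.2 Relative energy and the log-spectrum

Fix a spectrum $\lambda_k=\lambda_{-k}>0$ and put $\lambda_c=\max_{|k|>k_c}\lambda_k$. The *relative energy* of $u$ is

$$\mathcal E(u)=\sum_k\frac{|\tilde u[k]|^2}{\lambda_k},\qquad\text{so that}\qquad \|u_h\|^2\le\lambda_c\,\mathcal E(u).\tag{1}$$

Anonymous approximates the log-spectrum difference of an adversarial example by a multiple of $|\tilde\delta[k]|/|\tilde x[k]|$. Thus $\mathcal E(\delta)$ is the total squared log-spectrum difference, with $|\tilde x[k]|^2$ replaced by its typical size.

**Assumption 1** *We have $p\le Me^{-V}$, where $e^{-V}$ is a probability density and $V-\frac12\mathcal E$ is convex.*

A stationary Gaussian field with spectrum $\lambda$ satisfies this with $M=1$. So does that field conditioned on a convex set, such as a pixel range. Our running example is

$$\lambda_k=\frac{\sigma^2}{4\sin^2(\pi k_1/N)+4\sin^2(\pi k_2/N)}\quad(k\ne0),\qquad\lambda_0=\sigma^2N^2.\tag{2}$$

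This is the $1/|k|^2$ law of natural images (van der Schaaf & van Hateren, 1996). It has $\lambda_c\le\sigma^2N^2/(16k_c^2)$.

## 3 Main Results

Section 3.1 states the spectral law, and Section 3.2 applies it to $\ell_2$ and $\ell_\infty$ attacks. Section 3.3 treats models that are not optimal. Section 3.4 treats the softmax loss.

### 3.1 The spectrum of worst-case perturbations

**Theorem 1 (Spectral law)** *Optimal models exist, and almost surely they share one robust margin $s$. There is an attack $\delta$ that is almost surely worst-case for each optimal model and satisfies, for every Borel $F\ge0$,*

$$\mathbb E\left[\frac{e^{-s/2}\,F(x+\delta)}{\sqrt{p(x)\,p(x+2\delta)}}\right]\le4\int_{\mathbb R^d}F.\tag{3}$$

*Under Assumption 1,*

$$\mathbb E\exp\left(\frac{\mathcal E(\delta)-s}{2}\right)\le4M.\tag{4}$$

*In particular, for $\beta\in(0,1)$ we have $\mathcal E(\delta)\le B:=s+2\log(4M/\beta)$ with probability at least $1-\beta$.*

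**Remark** The constant in (4) does not involve the resolution, the norm, the radius or the number of classes. Where the attack succeeds, $s\le0$. Hence the probability of a successful perturbation with $\mathcal E(\delta)>t^2$ is at most $4Me^{-t^2/2}$.

Inequality (3) holds for every density, so it also covers multimodal data. Let $x$ be one of $J$ arbitrary templates $T_j$, chosen with probabilities $\pi_j$, plus Gaussian noise with spectrum $\lambda$ and density $\gamma$. Take $F(z)=\sum_{i,j}\sqrt{\pi_i\pi_j}\,\gamma(z-\frac{T_i+T_j}2)$. Subadditivity of the square root gives (4) with $M=J$ and with $\mathcal E(\delta)$ replaced by $\min_{i,j}\mathcal E(\delta-\frac{T_j-T_i}2)$. The perturbation is then half the difference of two templates, plus a term of small relative energy.

### 3.2 Consequences for $\ell_2$ and $\ell_\infty$ attacks

For the $\ell_2$ ball of radius $\epsilon$, call a sample *saturated* if no perturbation of norm less than $\epsilon$ is worst-case.

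**Theorem 2 (Concentration at low frequencies)** *Let Assumption 1 hold and let $f$ be any optimal model. Write $v=\nabla_xs_f(x,y)$ where this gradient exists. Outside a set of samples of probability at most $\beta$, the following hold.*

*(a) Let $K$ be the $\ell_2$ ball of radius $\epsilon$. If the sample is saturated, its worst-case perturbation $\delta$ is unique and*

$$\tau_h(\delta)\le\frac{\lambda_cB}{\epsilon^2}.\tag{5}$$

*If $v$ exists and is nonzero, the sample is saturated and $\delta=-\epsilon v/\|v\|$.*

*(b) Let $K$ be the $\ell_\infty$ ball of radius $\epsilon$, let $\lambda$ be given by (2), and suppose $v$ exists. Every worst-case perturbation equals $-\epsilon\,\mathrm{sgn}(v_i)$ at the pixels where $v_i\ne0$. At most $\sigma^2B/(4\epsilon^2)$ of the $2N^2$ pairs of adjacent pixels have $v_iv_j<0$.*

**Remark** Take the spectrum (2) and a root mean square budget $\epsilon_0$ per pixel, so that $\epsilon=\epsilon_0N$. Then (5) gives

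$$\tau_h(\delta)\le\frac{\sigma^2B}{16\,\epsilon_0^2\,k_c^2},$$

in which $N$ does not appear. Gaussian images with this spectrum have $\mathbb E\|x_h\|^2/\mathbb E\|x\|^2\to1$ as $N\to\infty$. So at high resolution these perturbations are *more* concentrated at low frequencies than the images. This reverses the ordering that Anonymous found for normal training.

The perturbations in Theorem 2 are the normalized gradient and sign gradient attacks on the robust loss. On unsaturated samples a worst-case perturbation need not be unique. There Theorem 1 still supplies one with $\|\delta_h\|^2\le\lambda_cB$.

### 3.3 Perturbations of small relative energy suffice

Let $K_t=\{u\in K:\mathcal E(u)\le t^2\}$ and $\zeta_t=4Me^{-t^2/2}$.

**Theorem 3 (Reduction to $K_t$)** *Let Assumption 1 hold.*

*(a) Every model $g$ has $L_{K_t}(g)\ge L^*-\zeta_t$. Hence if $L_K(g)\le L^*+\Delta$, then $L_K(g)-L_{K_t}(g)\le\Delta+\zeta_t$.*

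*(b) For every Borel classifier $h:\mathbb R^d\to\{1,\dots,m\}$ there is a classifier $h'$ with*

$$\Pr\big[\,h\equiv y\text{ on }x+K_t\ \text{ and }\ h'\not\equiv y\text{ on }x+K\,\big]\le\zeta_t.$$

**Remark** Part (a) applies to any network with nearly optimal robust loss. It also locates that network's own worst-case perturbation $\delta_g$ when the inner maximum is nondegenerate. Suppose the loss at each $u\in K$ is below its maximum by at least $\kappa\|u-\delta_g\|^2$, where $\kappa=\kappa(x,y)\ge0$. By (1), $\|u_h\|\le t\sqrt{\lambda_c}$ on $K_t$, so

$$\mathbb E\Big[\kappa\,\big(\|(\delta_g)_h\|-t\sqrt{\lambda_c}\big)_+^2\Big]\le\Delta+\zeta_t.$$

Part (b) makes precise the hope behind low-pass defenses. Perturbations outside $K_t$ can be neutralized at almost no cost, against an adaptive attacker and at the full radius. The repaired classifier is obtained by retraining, not by applying a fixed filter.

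### 3.4 Softmax loss with a quadratic penalty

Following Sinha et al. (2018), fix $\rho>0$ and consider, over Borel maps $\eta$ into the probability simplex,

$$\mathcal J(\eta)=\mathbb E\sup_{u\in\mathbb R^d}\Big[-\log\eta_y(x+u)-\frac{\|u\|^2}{2\rho}\Big].$$

**Theorem 4 (Relative energy and lost information)** *The functional $\mathcal J$ has a continuous minimizer. For every continuous minimizer $\eta$, the inner maximizer $\delta$ is almost surely unique and satisfies $\delta=-\rho\nabla\log\eta_y(x+\delta)$. Under Assumption 1,*

$$\mathbb E\,\mathcal E(\delta)\le2\big[H(y\mid x+\delta)-H(y\mid x)+\log M\big]\le2\log(mM),$$

*where $H$ is conditional entropy.*

**Remark** No saturation condition is needed here. With $\epsilon^2=\mathbb E\|\delta\|^2$, the share of the attack's expected energy above the cut-off is at most $2\lambda_c\log(mM)/\epsilon^2$.

## 4 A Solvable Example

We use the known solution for two Gaussian classes (Bhagoji et al., 2019). Let $y=\pm1$ be uniform and $x\sim\mathcal N(yb,\Sigma)$, where $\Sigma$ has spectrum $\lambda/2$. For $c>0$ put $u=(I+c\Sigma)^{-1}b$, and use the $\ell_2$ ball of radius $\epsilon=\|u\|$.

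The linear logit $2c\,u\cdot z$ has worst-case perturbation $-yu$. Since $\Sigma^{-1}(b-u)=cu$, it is also the Bayes logit of the perturbed data. It is therefore optimal.

### 4.1 Comparison with normal training, and sharpness

Let $e_0$ and $e_1$ be real unit Fourier modes below and above the cut-off, with noise variances $a_0>a_1=\lambda_c/2$. Take $b=\frac12(\sqrt{a_0}\,e_0+\sqrt{a_1}\,e_1)$ and $c=1/a_0$. Then

$$\nabla^2(-\log p)\succeq\Sigma^{-1}-\Sigma^{-1}bb^T\Sigma^{-1}\succeq\tfrac12\Sigma^{-1},$$

so Assumption 1 holds with $M=1$. The normally trained optimum has gradient $2\Sigma^{-1}b$. The coordinates of $u$ are $\sqrt{a_0}/4$ and a number in $[\sqrt{a_1}/4,\sqrt{a_1}/2]$. Hence

$$\tau_h^{\rm normal}=\frac{a_0}{a_0+a_1},\qquad\frac{\lambda_c}{32\epsilon^2}\le\tau_h^{\rm adversarial}\le\frac{4a_1}{a_0}.$$

As $a_1/a_0\to0$, the first ratio tends to one and the second to zero. The robust margin is Gaussian with mean at most 1 and variance at most 2. So the rate $\lambda_c/\epsilon^2$ in (5) is sharp.

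### 4.2 The power spectrum alone is not enough

Now let $|\tilde b[k]|^2=\lambda_k/2$ for $|k|>k_c$, and $\tilde b[k]=0$ otherwise. Then $\mathbb E|\tilde x[k]|^2\le\lambda_k$ for all $k$, yet $\tau_h(\delta)=1$. As $c\to0$ we have $s\to0$, while $\mathcal E(\delta)$ tends to half the number of high frequencies. A hypothesis beyond second moments is therefore necessary for (4).

## 5 Conclusion

Under Assumption 1, low-frequency perturbations follow from the adversarial objective and the image spectrum, whatever the labeling. This answers the first question of Anonymous at the level of population optima. Theorems 1–3 also apply to $\ell_\infty$ attacks.

We do not analyze finite samples or training dynamics, and strong log-concavity is an idealization of real images. Two problems remain open: the softmax loss with a hard budget and three or more classes, and an efficient algorithm for the repair in Theorem 3(b).

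## References

A. Abdollahpoorrostam, E. Sharifian, B. Şen, M. Cuturi, and D. Kuhn. Brenier meets adversarial training. arXiv:2609.31363, 2026.

M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

Anonymous. A frequency domain analysis of gradient-based adversarial examples. Manuscript under double-blind review.

A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 2002.

C. Dan, Y. Wei, and P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*, 2020.

E. Dohmatob. Generalized no free lunch theorem for adversarial robustness. *ICML*, 2019.

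N. S. Frank and J. Niles-Weed. Existence and minimax theorems for adversarial surrogate risks in binary classification. arXiv:2206.09098, 2023.

N. García Trillos, M. Jacobs, and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR*, 2023.

A. Ilyas et al. Adversarial examples are not bugs, they are features. *NeurIPS*, 2019.

Y. Lunk, A. Y. Krasnopolsky, D. Garreau, and L. Bungert. Explaining the saliency map sparsity of adversarially-trained neural networks. arXiv:2610.10666, 2026.

A. Madry et al. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

E. Rabinovich and Y. Weiss. Neural networks trained with gradient descent provably learn brittle classifiers on natural image datasets. arXiv:2612.22210, 2026.

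A. Sinha, H. Namkoong, and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

S. Srinivas, S. Bordt, and H. Lakkaraju. Which models have perceptually-aligned gradients? *NeurIPS*, 2023.

V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

D. Tsipras et al. Robustness may be at odds with accuracy. *ICLR*, 2019.

A. van der Schaaf and J. H. van Hateren. Modelling the power spectra of natural images. *Vision Research*, 1996.

D. Yin et al. A Fourier perspective on model robustness in computer vision. *NeurIPS*, 2019.

## A Proofs

### A.1 Two lemmas

The first lemma is a standard fact about contact sets.

**Lemma 1** *Let $U_1,\dots,U_n$ be locally semiconvex on $\mathbb R^d$ with $\sum U_i\le0$, and let $Z=\{\sum U_i=0\}$. Each $U_i$ is differentiable at every point of $Z$, $\sum\nabla U_i=0$ on $Z$, and $\nabla U_i|_Z$ is locally Lipschitz. At almost every point of $Z$, the derivative of $\nabla U_i|_Z$ is the symmetric Alexandrov Hessian $D^2U_i$, and $\sum D^2U_i=0$.*

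*Proof.* For $z\in Z$, semiconvexity gives vectors $v_i$ with

$$U_i(z')\ge U_i(z)+v_i\cdot(z'-z)-C\|z'-z\|^2,$$

where $C$ is locally uniform. Summing over $i$ forces $\sum v_i=0$. The bound $U_i\le-\sum_{j\ne i}U_j$ then gives the matching upper estimate, with error $nC\|z'-z\|^2$. So $v_i=\nabla U_i(z)$.

For $z,z'\in Z$, the two affine approximations of $U_i$ differ by $O(\|z-z'\|^2)$ on a ball of radius $\|z-z'\|$. Their slopes therefore differ by $O(\|z-z'\|)$. The last claim follows from Alexandrov's theorem at density points of $Z$. ∎

The second lemma is displacement convexity under a hard constraint.

**Lemma 2** *Let $a,b\ge0$ be integrable Borel functions. Suppose $a\,dx$ and $b\,dx$ have a coupling carried by $\{x'-x\in2K\}$. Then they have such a coupling $\pi$ with*

$$\int\frac{F((x+x')/2)}{\sqrt{a(x)b(x')}}\,d\pi\le\int F\qquad\text{for all Borel }F\ge0.\tag{6}$$

*Proof.* **Step 1: weak limits.** Suppose $\pi_n\to\pi$ weakly, the marginals of $\pi_n$ are at most $a\,dx$ and $b\,dx$, and each $\pi_n$ satisfies (6). We claim that $\pi$ satisfies (6).

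Take $F$ continuous with compact support, and truncate $a^{-1/2}$ and $b^{-1/2}$ at a finite height. Approximate the truncations, in $L^1(a\,dx)$ and $L^1(b\,dx)$ respectively, by continuous functions with the same bound. The errors are uniform in $n$, so the truncated inequality passes to the limit. Now let the height tend to infinity. Both sides of (6) are then Radon measures acting on $F$, so the inequality extends to Borel $F$.

**Step 2: reductions.** Restrict the given coupling to $\{\|x\|\le n\}$. Its marginal densities $a_n,b_n$ have compact support and increase to $a,b$. Couplings that satisfy the lemma for $a_n,b_n$ are tight and satisfy (6) for $a,b$. By Step 1 we may therefore assume compact supports.

Let $c_n(v)$ be a mollification of $\mathrm{dist}(v,2K)$ at scale $1/n$, plus $\|v\|^2/n$. This function is smooth and uniformly convex. Let $\pi_n$ be an optimal coupling for the cost $c_n(x'-x)$. Comparison with the given coupling shows that every weak limit point $\pi$ has $\int\mathrm{dist}(x'-x,2K)\,d\pi=0$.

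By Step 1, it remains to prove (6) for an optimal coupling $\pi$ of a smooth, uniformly convex cost $c$.

**Step 3: the Jacobian.** Kantorovich duality gives continuous functions $\psi,\psi'$ on the two compact supports with $\psi(x)+\psi'(x')\le c(x'-x)$, and with equality on $\operatorname{supp}\pi$. Put

$$U(z)=\max_x\big[\psi(x)-\tfrac12c(2z-2x)\big],\qquad W(z)=\max_{x'}\big[\psi'(x')-\tfrac12c(2x'-2z)\big].$$

These functions are locally semiconvex, and $U+W\le0$ because $c$ is convex.

Let $Z_0$ be the compact set of midpoints of pairs in $\operatorname{supp}\pi$. If $z$ is the midpoint of such a pair $(x,x')$, then $U(z)+W(z)=0$ and the two maxima are attained at $x$ and $x'$. By Lemma 1, $\nabla W(z)=\nabla c(x'-x)$. Hence

$$e(z):=\tfrac12(x'-x)=\tfrac12(\nabla c)^{-1}(\nabla W(z))$$

is a well-defined Lipschitz function on $Z_0$.

Let $A=D^2c(2e(z))\succ0$. The maximizing functions touch $U$ and $W$ from below. So almost everywhere on $Z_0$ we have $D^2W\succeq-2A$ and $-D^2W=D^2U\succeq-2A$. Thus $De=\frac12A^{-1}D^2W$ is similar to a symmetric matrix with eigenvalues $t_i\in[-1,1]$. Both determinants $\det(I\pm De)$ are nonnegative, and

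$$\det(I-De)\det(I+De)=\prod_i(1-t_i^2)\le1.\tag{7}$$

Let $R$ be the image of $\pi$ under the midpoint map. For Borel $E\subset Z_0$, the area formula gives

$$R(E)\le\int_{(\mathrm{id}-e)(E)}a\le\int_Ea(z-e)\det(I-De)\,dz.$$

So $R$ has a density $r\le a(z-e)\det(I-De)$. Likewise $r\le b(z+e)\det(I+De)$. By (7), $r\le\sqrt{a(z-e)\,b(z+e)}$, which gives (6). ∎

### A.2 Proof of theorem 1

We use only that $\mathcal D$ is a finite measure whose $x$-marginal is at most $p\,dx$. Appendix A.4 needs this generality.

Write $\omega=(x,y)$ and $\omega'=(x',y')$, and define the closed symmetric *conflict set*

$$C=\{(\omega,\omega'):y\ne y',\ x'-x\in2K\}.$$

Call $s:\Omega\to[-\infty,\infty]$ *feasible* if $s(\omega)\le-s(\omega')$ on $C$.

**Step 1: models and feasible functions.** Every model satisfies

$$\mu_f(z,y)\le-\mu_f(z,y')\qquad(y\ne y').\tag{8}$$

Applying this at midpoints shows that $s_f$ is feasible. The function $s_f$ is universally measurable. Setting it to $-\infty$ on a suitable null set makes it Borel and keeps it feasible.

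Conversely, let $s$ be Borel and feasible. By Lusin's theorem there is a set $\Omega_0$ of full measure that is a countable union of compact sets, on each of which $s$ is continuous. Define

$$f_y(z)=\sup\big(\{0\}\cup\{s(x,y):(x,y)\in\Omega_0,\ z\in x+K\}\big).$$

This is a countable supremum of upper semicontinuous functions, so it is Borel. By feasibility, at most one logit is positive at each $z$.

Let $(x,y)\in\Omega_0$ and $z\in x+K$. If no other label has a positive logit, then $\mu_f(z,y)=f_y(z)\ge s(x,y)$. If $f_j(z)>0$ for some $j\ne y$, then $\mu_f(z,y)=-f_j(z)\ge s(x,y)$ by feasibility. So $s_f\ge s$ almost everywhere, and $L^*$ is the infimum of $\int\phi(s)\,d\mathcal D$ over Borel feasible $s$.

**Step 2: existence and uniqueness.** Put $q=1/(1+e^{-s})\in[0,1]$. The problem is now to minimize $\int-\log q\,d\mathcal D$ subject to $q(\omega)+q(\omega')\le1$ on $C$.

By weak compactness and Mazur's lemma, some minimizing sequence converges almost everywhere. Its pointwise lower limit is feasible, and is optimal by Fatou's lemma. Strict convexity gives uniqueness up to null sets. Let $s$ be the minimizer. Since $L^*<\infty$, we have $s>-\infty$ almost everywhere.

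**Step 3: optimality conditions.** Let $w(t)=-\phi'(t)=1/(1+e^t)$ and $\nu=w(s)\mathcal D$. For compact $A\subset\Omega$, let $\Gamma(A)$ be the compact set of points in conflict with some point of $A$.

For $h>0$ the function $s+h(1_A-1_{\Gamma(A)})$ is feasible. Differentiating the loss at $h=0$ gives $\nu(A)\le\nu(\Gamma(A))$; dominated convergence applies because $\phi$ is 1-Lipschitz. By Strassen's theorem (Strassen, 1965), these inequalities imply that some measure $\Pi^0$ on $C$ has both marginals equal to $\nu$.

For $|h|<1$ the map $t\mapsto t+h\tanh t$ is odd and increasing, so $s+h\tanh s$ is feasible. Differentiating gives $\int\tanh s\,d\nu=0$. But $\tanh s(\omega)+\tanh s(\omega')\le0$ on $C$. Therefore *every* measure on $C$ with both marginals $\nu$ is carried by

$$\{s(\omega')=-s(\omega)\}.\tag{9}$$

**Step 4: rearranging the pairs.** For $I\subset\{1,\dots,m\}$, restrict $\Pi^0$ to $\{y\in I,\ y'\notin I\}$. Let $a_I(x,y)$ and $b_I(x',y')$ be the densities of its marginals, and let $a_I(x)$ and $b_I(x')$ be their sums over labels. Let $\pi_I$ be the coupling of these sums given by Lemma 2.

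Given $(x,x')$, attach labels independently with probabilities $a_I(x,y)/a_I(x)$ and $b_I(x',y')/b_I(x')$. The two labels lie on opposite sides of the cut. We thus obtain a measure $\Pi_I$ on $C$ with the same marginals as the restriction.

Each ordered pair of distinct labels has $y\in I$ and $y'\notin I$ for a quarter of the sets $I$. So $\Pi=4\cdot2^{-m}\sum_I\Pi_I$ has both marginals $\nu$, and it is carried by (9).

Because the labels were attached independently, (9) implies that for $\pi_I$-almost every $(x,x')$, all labels $y$ with $a_I(x,y)>0$ have the same value of $s(x,y)$. The same is true at $x'$. The marginals of $\Pi_I$ are at most $\nu$, so summing over labels gives

$$a_I(x)\le w(s(\omega))\,p(x),\qquad b_I(x')\le w(s(\omega'))\,p(x')\qquad\Pi_I\text{-a.e.}$$

With $z=(x+x')/2$, inequality (6) now yields

$$\int\frac{F(z)}{\sqrt{w(s(\omega))\,w(s(\omega'))\,p(x)\,p(x')}}\,d\Pi\le4\int F.\tag{10}$$

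Replace $\Pi$ by its average with its transpose. This preserves the marginals, (9) and (10).

**Step 5: the attack.** If $s(\omega)=\infty$, set $\delta=0$. Otherwise draw $\omega'$ from $\Pi(\cdot\mid\omega)$ and set $\delta=(x'-x)/2\in K$. For $G\ge0$,

$$\mathbb E[G(\omega,\omega');\,s<\infty]=\int\frac{G}{w(s(\omega))}\,d\Pi.\tag{11}$$

Since $\sqrt{w(s)w(-s)}=e^{s/2}w(s)$, relations (9)–(11) give (3). Under Assumption 1,

$$\sqrt{p(z-u)\,p(z+u)}\le Me^{-V(z)-\mathcal E(u)/2}.$$

Taking $F=Me^{-V}$ gives (4), and Markov's inequality gives the tail bound.

**Step 6: the attack is worst-case.** We show that for every model $g$ and every symmetric Borel set $K'\subset K$,

$$\mathbb E[\phi(\mu_g(x+\delta,y));\,\delta\in K']\ge\mathbb E[\phi(s);\,\delta\in K'].\tag{12}$$

Samples with $s=\infty$ contribute nothing on the right. For the others, use (11) and the symmetry of $\Pi$, and put $t=\mu_g(z,y)$. By (8) and (9), the left side is at least

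$$\frac12\int_{\{\delta\in K'\}}\left[\frac{\phi(t)}{w(s)}+\frac{\phi(-t)}{w(-s)}\right]d\Pi,\qquad s=s(\omega).$$

The bracket is convex in $t$, and its derivative vanishes at $t=s$. Substituting $t=s$ gives the right side of (12).

Finally, let $g$ be optimal and take $K'=K$. We have $\phi(\mu_g(x+\delta,y))\le\phi(s_g)$ pointwise, and (12) forces equality almost surely. Since $\phi$ is strictly decreasing, $\delta$ is worst-case for $g$. ∎

### A.3 Proof of theorem 2

By Theorem 1, outside a set of probability $\beta$, each sample has a worst-case perturbation with $\mathcal E(\delta)\le B$.

Let $\delta$ be any worst-case perturbation, $u\in K$ and $\theta\in[0,1]$. The point $x+\delta$ lies in $x+\theta(\delta-u)+K$. Hence $s_f(x+\theta(\delta-u),y)\le s_f(x,y)$. If $v$ exists, it follows that $\delta$ minimizes $v\cdot u$ over $K$. This proves both gradient formulas, and saturation when $v\ne0$.

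For the spectrum (2), Parseval's identity gives $\sum_{i\sim j}(\delta_i-\delta_j)^2\le\sigma^2\mathcal E(\delta)$, where the sum is over adjacent pairs. Each pair with $v_iv_j<0$ contributes $4\epsilon^2$. This proves (b).

On a saturated sample $\|\delta\|=\epsilon$, so (1) gives (5). It remains to prove uniqueness. Fix $y$ and write $s=s_f(\cdot,y)$. Let $T$ be the set of $x$ whose level set $\{s=s(x)\}$ is Lebesgue null.

Outside $T$, the function $s$ takes countably many values $c$. A saturated $x$ with value $c$ that has a worst-case perturbation lies at distance exactly $\epsilon$ from $\{\mu_f(\cdot,y)=c\}$. The points at a fixed positive distance from a set have no density point, so they form a null set.

Now let $x\in T$ be saturated, with two distinct worst-case perturbations. Then $s\le s(x)$ on two distinct balls of radius $\epsilon$ whose boundaries pass through $x$. So $\{s\le s(x)\}$ has lower density greater than $1/2$ at $x$.

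Suppose the points of $T$ with this density property have positive measure. Then there are $c>0$ and a bounded set $E\subset T$ of positive measure such that, for all small $r$,

$$\big|\{(x,x')\in E\times\mathbb R^d:\|x-x'\|<r,\ s(x')\le s(x)\}\big|\ge(\tfrac12+c)\,|E|\,V_r,$$

where $V_r$ is the volume of a ball of radius $r$. Pairs with $x'\notin E$ contribute $o(V_r)$, by continuity of translation in $L^1$. Pairs in $E\times E$ contribute at most $\frac12|E|V_r$, by symmetry and because ties are null. This is a contradiction. ∎

### A.4 Proof of theorem 3

(a) The inequality $\log(1+r^2)\le r$ for $r\ge0$ gives $\phi(s)\le e^{-s/2}$. By (12) with $K'=K_t$, and then by (4),

$$L_{K_t}(g)\ge L^*-\mathbb E[\phi(s);\,\mathcal E(\delta)>t^2]\ge L^*-4Me^{-t^2/2}.$$

(b) Let $G$ be the universally measurable set of samples with $h\equiv y$ on $x+K_t$. Apply Appendix A.2 to the restriction of $\mathcal D$ to $G$. This gives an optimal model $f$, its robust margin $s$, and a measure $\Pi$ carried by $C\cap(G\times G)$.

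No pair in this set has $(x'-x)/2\in K_t$, because $h$ would then give its midpoint two different labels. So $\mathcal E(\delta)>t^2$ almost everywhere on $G\cap\{s<\infty\}$. By (4),

$$\mathcal D(G\cap\{s\le0\})\le4Me^{-t^2/2}.$$

Where $s>0$, the classifier $h'=\arg\max_jf_j$ equals $y$ on all of $x+K$. ∎

### A.5 Proof of theorem 4

**Step 1: existence.** Given $\eta$, define

$$\psi_y(x)=\sup_z\Big[-\log\eta_y(z)-\frac{\|z-x\|^2}{2\rho}\Big]\ge0,\qquad\theta_y(z)=\sup_xe^{-\psi_y(x)-\|z-x\|^2/2\rho}.$$

Then $\theta_y\le\eta_y$, and replacing $\eta_y$ by $\theta_y$ does not change $\psi_y$. Each $\theta_y$ is a supremum of Gaussian bumps of height at most one. So it is $\rho^{-1/2}$-Lipschitz and semiconvex, and $\log\theta_y+\|z\|^2/2\rho$ is convex.

Along a minimizing sequence, the functions $\theta$ have a locally uniform subsequential limit. By Fatou's lemma its loss is at most $\inf\mathcal J$. Adding $(1-\sum_j\theta_j)/m$ to each coordinate gives a continuous minimizer.

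**Step 2: first variation.** Let $\eta$ be any continuous minimizer. Its loss is finite, so every $\theta_y$ is positive everywhere.

The convex function $\psi_y+\|x\|^2/2\rho$ is differentiable at almost every sample with label $y$. At such a sample, let $z_n$ be a maximizing sequence. The vectors $z_n/\rho$ are approximate subgradients with error tending to zero, so they converge to the gradient. Thus the maximizer $z=x+\delta$ exists, is unique, and is the limit of every maximizing sequence.

Replace $\eta_y$ by $\eta_ye^{hg_y}/\sum_j\eta_je^{hg_j}$, where $g$ is bounded and continuous. This changes $-\log\eta_y$ by $h(\sum_j\eta_jg_j-g_y)+O(h^2)$, uniformly. The convergence just proved and dominated convergence let us differentiate $\mathcal J$ at $h=0$. We obtain

$$\mathbb E\,g_y(z)=\mathbb E\sum_j\eta_j(z)g_j(z).$$

So $\eta(z)$ is the conditional law of $y$ given $z$.

**Step 3: the contact set.** Let $Q$ be the law of $z$. At a maximizer for label $y$ we have $\theta_y(z)=\eta_y(z)$. Since every $\eta_y$ is positive, Step 2 shows that this holds $Q$-almost everywhere for all $y$. Thus $Q$ is carried by $Z=\{\sum_y\theta_y=1\}$, and Lemma 1 applies to the functions $\theta_y-1/m$.

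The bounds $\theta_y\le\eta_y\le1-\sum_{j\ne y}\theta_j$ show that $\eta_y$ is differentiable at the points of $Z$, with gradient $\nabla\theta_y$. The first-order condition for the inner maximum gives

$$\delta=u_y(z):=-\rho\nabla\log\eta_y(z),\qquad\sum_y\eta_yu_y=0\ \text{ on }Z.\tag{13}$$

**Step 4: the Jacobian.** This step adapts the barycenter argument of Agueh & Carlier (2011) to weights that vary with $z$.

The map $z\mapsto z-u_y(z)$ is locally Lipschitz on $Z$. Almost everywhere on $Z$ its derivative is $A_y=I+\rho D^2\log\theta_y\succeq0$. Using $\log\det A\le\operatorname{tr}(A-I)$ and Lemma 1,

$$\sum_y\eta_y\log\det A_y\le\rho\sum_y\Big(\operatorname{tr}D^2\theta_y-\frac{\|\nabla\theta_y\|^2}{\theta_y}\Big)\le0.$$

As in Lemma 2, the area formula shows that $Q$ has a density $q$ with

$$\eta_y(z)\,q(z)\le p(z-u_y)\,\Pr(y\mid x=z-u_y)\det A_y.$$

Take logarithms and average with the weights $\eta_y$. By (13) and Assumption 1,

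$$\sum_y\eta_y\log p(z-u_y)\le\log M-V(z)-\frac12\sum_y\eta_y\mathcal E(u_y).$$

Therefore, $Q$-almost everywhere,

$$\log\frac q{e^{-V}}+\frac12\sum_y\eta_y\mathcal E(u_y)-\sum_y\eta_y\log\Pr(y\mid x=z-u_y)\le-\sum_y\eta_y\log\eta_y+\log M.$$

Integrating against $Q$ gives

$$\mathrm{KL}(Q\,\|\,e^{-V})+\tfrac12\mathbb E\,\mathcal E(\delta)+H(y\mid x)\le H(y\mid x+\delta)+\log M.$$

The divergence and $H(y\mid x)$ are nonnegative, and $H(y\mid x+\delta)\le\log m$. Both inequalities of the theorem follow. ∎
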